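# SHARP SMALL-NOISE ASYMPTOTICS FOR GAUSSIAN CROSS-MATCHING IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two catalogues record the same $n$ objects of $\mathbb R^d$ with independent isotropic Gaussian errors of known variance. How likely is the best algorithm to match them correctly? We answer this question for fixed $d\ge2$, uniformly in $n$, when the objects are at least $\kappa$ standard deviations apart and $\kappa\to\infty$. The best worst-case probability of success is $\exp(-(1+o(1))\lfloor n/2\rfloor q(\kappa))$, where $q$ is the error probability for two objects; in the plane, $q(\kappa)=\frac12e^{-\kappa^2/4}$. It is attained by an $O(n^3)$ algorithm that does not know $\kappa$. In the same regime, we find the probability of success of least squares for every configuration, and show that no radial cost in the assignment problem improves on it to first order. In the worst case, the best cost of the form $J(x-y)$ replaces $\lfloor n/2\rfloor$ by the maximal contact number of $n$ congruent balls, which in the plane is asymptotically six times larger.

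## 1. Introduction

Two telescopes survey one field of stars, and each returns a list of measured positions. Before the lists can be combined, one has to decide which entries come from the same star. We model the two lists as

$$x_i=\mu_i+\xi_i,\qquad y_{\tau^*(i)}=\mu_i+\zeta_i,\qquad i\in[n],$$

where $n\ge2$, the positions $\mu_i\in\mathbb R^d$ and the permutation $\tau^*\in\mathfrak S_n$ are unknown, and the $\xi_i,\zeta_i$ are independent $\mathcal N(0,\mathsf{Id})$ vectors. The noise level is thus known and serves as the unit of length. Throughout, $d\ge2$ is fixed and $|\cdot|$ is the Euclidean norm. We put $r_{ij}=|\mu_i-\mu_j|$, and call $\mu$ *$\kappa$-separated* if $r_{ij}\ge\kappa$ for all $i\neq j$.

The *loss* of an algorithm $\mathsf A$ is

$$L_{\mathsf A}(\mu)=-\log\min_{\tau^*}\mathbb P_{\mu,\tau^*}\big(\mathsf A(x,y)=\tau^*\big).$$

The probability of failure is $1-e^{-L}$, which is equivalent to $L$ when $L$ is small. Unlike this probability, the loss stays informative for catalogues so large that some mistake is likely.

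A standard approach [3] is to choose a Borel cost $J:\mathbb R^d\to\mathbb R$ and solve the assignment problem

$$\min_{\tau\in\mathfrak S_n}\sum_{i=1}^nJ(x_i-y_{\tau(i)}).\tag{1}$$

We break ties by the sum of squared distances, which almost surely leaves one solution, and write $L_J$ for the loss. The choice $J=|\cdot|^2$ is the maximum likelihood, or least squares, algorithm $\mathsf{LS}$.

Khalife [11] asks which cost, and more generally which oblivious algorithm, maximizes the probability of success. That paper gives an existence result for an optimal cost in a Lipschitz class, for bounded distributions. For Gaussian noise, its Proposition 4 gives a lower bound on the probability of success for the costs $\|\cdot\|_p^p$. For $p=2$ and minimum distance $\kappa$, the resulting bound on the loss is at best of order $n^2/\kappa^2$. Its simulations point to the $\infty$-norm as the best $p$-norm at small noise.

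Stronger estimates are known from feature matching. Collier and Dalalyan [5] determine the separation needed for exact recovery up to constant factors; see [7, 8] for extensions. They bound the probability of failure by

$$\max\{8n^2e^{-\kappa^2/64},\,4n^2e^{-\kappa^4/(1024d)}\},$$

and leave the rate of the minimax risk open [5, after (14)]. For the proportion of mismatches, Chen, Jiang, Ma, Nolan and Zhu [4] obtain the exponent $\kappa^2/4$, under symmetry conditions on the configuration and up to a factor $1+o(1)$ in the exponent. Random positions are studied by Kunisky and Niles-Weed [12] and by Schwengber and Oliveira [13].

We determine the loss itself, with its leading constant. Let $q(r)$ be the probability that least squares exchanges two objects at distance $r$ when no other object is present, and let

$$\lambda(\mu)=\sum_{i<j}q(r_{ij}).$$

For $\kappa$-separated configurations, as $\kappa\to\infty$ and uniformly in $n$, we prove that

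$$L_{\mathsf{LS}}(\mu)\sim\lambda(\mu),\qquad \inf_J\sup_\mu L_J(\mu)\sim c_d(n)\,q(\kappa),\qquad \inf_{\mathsf A}\sup_\mu L_{\mathsf A}(\mu)\sim\lfloor n/2\rfloor\,q(\kappa).$$

Here $c_d(n)$ is the largest number of touching pairs in a packing of $n$ congruent balls in $\mathbb R^d$. The first relation is part of Proposition 2. The other two form our main result, Proposition 5. The last relation settles the question of [5] in fixed dimension. Together with the second, it shows that for $n\ge3$ no choice of $J$ in (1) is asymptotically minimax.

## 2. Example with two objects

**Notations.** The letters $C,c,K$ denote positive constants that depend only on $d$ and may change from line to line. A *pair* is a set $e=\{i,j\}\subset[n]$, and its length is $r_e=r_{ij}$. Two pairs are *adjacent* if they share exactly one index. The specific algorithms we study almost surely commute with relabelling the second catalogue. We therefore take $\tau^*=\mathsf{Id}$, except in Proposition 1.

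For a pair $e=\{i,j\}$, put $\delta=\mu_i-\mu_j$, $r=|\delta|$, $\bar\mu=(\mu_i+\mu_j)/2$, and

$$\begin{aligned}m&=\tfrac14(x_i+x_j+y_i+y_j),& w&=\tfrac12(x_i+x_j-y_i-y_j),\\ a&=\tfrac12(x_i-x_j-y_i+y_j),& b&=\tfrac12(x_i-x_j+y_i-y_j).\end{aligned}\tag{2}$$

These four vectors are independent, with $m\sim\mathcal N(\bar\mu,\mathsf{Id}/4)$, $w,a\sim\mathcal N(0,\mathsf{Id})$ and $b\sim\mathcal N(\delta,\mathsf{Id})$. The correct differences $x_i-y_i$, $x_j-y_j$ equal $w\pm a$. The wrong ones $x_i-y_j$, $x_j-y_i$ equal $w\pm b$.

Exchanging $y_i$ and $y_j$ fixes $m$ and $w$, and exchanges $a$ and $b$. It increases the sum of squares by $2D_e$, where

$$D_e=|b|^2-|a|^2.$$

Thus $q(r)=\mathbb P(D_e<0)$. This example already limits what any algorithm can do.

**Proposition 1.** *For all $n\ge2$, all $\kappa>0$ and every algorithm $\mathsf A$, possibly randomized,*

$$\sup_{\mu\ \kappa\text{-separated}}L_{\mathsf A}(\mu)\ge\lfloor n/2\rfloor\,q(\kappa).$$

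**Lemma 1.** *The function $q$ is positive and nonincreasing, and*

$$q(r)\sim\frac{r^{d-2}e^{-r^2/4}}{2^{2d-3}\,\Gamma(d/2)}\qquad(r\to\infty),\tag{3}$$

*with equality for every $r$ when $d=2$. If $r\ge1$, $|s|\le r^2$ and $t\ge0$, then*

$$\mathbb P\big(D_e\le s,\ |b-\delta/2|\ge t\big)\le Ce^{s/2}e^{-ct^2}q(r).\tag{4}$$

*Proof.* Monotonicity holds because a noncentral chi-square variable is stochastically increasing in its parameter. Write $\mathbb P(|a|^2\ge u)=g(u)e^{-u/2}$. Then $g(u)\le C(1+|u|)^{d/2-1}$ for all real $u$, and $g(u)\sim(u/2)^{d/2-1}/\Gamma(d/2)$ as $u\to\infty$. For $d=2$, $g=1$ on $[0,\infty)$.

Let $b'\sim\mathcal N(\delta/2,\mathsf{Id}/2)$. Conditioning on $b$ and completing the square gives, for every Borel set $U$,

$$\mathbb P(D_e\le s,\ b\in U)=2^{-d/2}e^{s/2-r^2/4}\,\mathbb E\big[g(|b'|^2-s)\mathbf 1_U(b')\big].$$

For $s=0$ and $U=\mathbb R^d$, dominated convergence gives (3). In general, the $L^2$ norm of $g(|b'|^2-s)$ is at most $Cr^{d-2}$. The Cauchy–Schwarz inequality and the Gaussian tail of $b'-\delta/2$ then give (4). □

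We will often use the following consequences, valid for $r\ge2$:

$$q(r)\ge ce^{-r^2/4},\qquad q(r)\le Ce^{-r/2}q(r-1),\qquad q(r)\le\mathbb P(D_e\le r)\le Ce^{-r^2/5}.\tag{5}$$

The next lemma is a Neyman–Pearson argument. Such arguments are applied to transpositions in [4, 13], and disjoint close pairs are used for lower bounds in [13].

**Lemma 2.** *Let $\delta$ be uniform on the sphere of radius $r$, let $f$ be the resulting density of $(w,a,b)$, and put $\iota(w,a,b)=(w,b,a)$. Then $f\ge f\circ\iota$ on $\{D_e>0\}$. If a Borel set $E$ contains exactly one of $z$ and $\iota z$ for almost every $z$, then*

$$\mathbb P\big((w,a,b)\in E,\ |D_e|\le r\big)\ge\mathbb P(-r\le D_e<0).$$

*Proof.* Let $\varphi$ be the standard Gaussian density and $d\theta$ the uniform probability on the unit sphere. Then

$$f(w,a,b)=\varphi(w)\varphi(a)\varphi(b)\,e^{-r^2/2}\int\cosh(r|b|\theta_1)\,d\theta.$$

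The integral increases with $|b|$, which proves the first claim. Up to null sets, $\iota$ maps $E^c\cap\{-r\le D_e<0\}$ onto $E\cap\{0<D_e\le r\}$. The difference of the two probabilities is therefore the integral of $f-f\circ\iota$ over the latter set. □

*Proof of Proposition 1.* Let $N=\lfloor n/2\rfloor$, and take $\lceil n/2\rceil$ centres at mutual distances at least $2\kappa$. Place two objects at offsets $\pm\kappa\theta_l/2$ from the $l$-th centre, for $l\le N$, with independent uniform unit vectors $\theta_l$. If $n$ is odd, place the last object at the remaining centre. The configuration is $\kappa$-separated. Let $\tau^*$ exchange each of the $N$ pairs independently with probability $1/2$.

The blocks of observations are independent. In each pair, $m$ is independent of all the other variables, and $(w,a,b)$ has density $f$ or $f\circ\iota$ according to $\tau^*$. By Lemma 2, the average probability of success of any algorithm is at most

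$$\Big(\frac12\int\max(f,f\circ\iota)\Big)^N=(1-q(\kappa))^N\le e^{-Nq(\kappa)}.\qquad\square$$

## 3. Rare events in the general case

From now on, $\mu$ is $\kappa$-separated and $\kappa\ge K$, with $K$ large enough. For $S\subset[n]$ with $|S|\ge2$, let $\operatorname{sep}S$ and $\operatorname{diam}S$ be the smallest and largest lengths of pairs in $S$. We call $V\subset[n]$ $\rho$-separated if $(\mu_k)_{k\in V}$ is.

By comparing volumes, a ball of radius $l\rho$ contains at most $(2l+1)^d$ points of a $\rho$-separated set $V$. Summing over shells, for $i\in V$, $\rho\ge1$ and $\beta\ge1/17$, we get

$$\sum_{k\in V\setminus\{i\}}e^{-\beta r_{ik}^2}\le\sum_{l\ge1}(2l+3)^de^{-\beta l^2\rho^2}\le Ce^{-\beta\rho^2}.\tag{6}$$

We consider finite families of events. Each event $A$ comes with a *support* $S_A\subset[n]$ of size at least two, such that $A$ is determined by $(x_i,y_i)_{i\in S_A}$. The support need not be minimal. A family is *$\varepsilon$-sparse* if, for every $\rho\ge\kappa$, every $\rho$-separated $V\subset[n]$ and every $i\in V$,

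$$\sum_{A:\ i\in S_A\subset V}2^{|S_A|}\,\mathbb P(A)\le\varepsilon\,q(\rho).\tag{7}$$

The parameters $\varepsilon$ add when families are united. Allowing every $\rho\ge\kappa$ lets us compare with $\lambda(\mu)$ even when the configuration is very inhomogeneous.

**Lemma 3.** *(i) An $\varepsilon$-sparse family satisfies*

$$\sum_A2^{|S_A|}\mathbb P(A)\le\varepsilon\min\{2\lambda(\mu),\,nq(\kappa)\}.$$

*(ii) Let $\varepsilon\ge e^{-\kappa^2}$. Suppose that all supports have size at most $4$, that each set supports at most $C$ events, and that*

$$\mathbb P(A)\le C\varepsilon\,q(\operatorname{sep}S_A)\qquad\text{and}\qquad\mathbb P(A)\le Ce^{-c(\operatorname{diam}S_A)^2}.$$

*Then the family is $C\varepsilon$-sparse.*

*Proof.* (i) Let $\rho_i=\min_{j\ne i}r_{ij}$. The set $V_i=\{k:\rho_k\ge\rho_i\}$ is $\rho_i$-separated. If $i$ minimizes $\rho_i$ on $S_A$, then $i\in S_A\subset V_i$. The sum is thus at most $\varepsilon\sum_iq(\rho_i)$. Each $q(\rho_i)$ is at most $q(\kappa)$. It is also a term of $\lambda(\mu)$, and each such term is used at most twice.

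(ii) Fix $\rho,V,i$. For an integer $l\ge1$, at most $Cl^{3d}$ of the events in (7) have a support of diameter at most $l\rho$. Choose an integer $l_0$ with $cl_0^2\ge2$. Diameters at most $l_0\rho$ contribute at most $C\varepsilon q(\rho)$. The others contribute at most

$$C\sum_{l\ge l_0}(l+1)^{3d}e^{-cl^2\rho^2}\le Ce^{-2\rho^2}\le Ce^{-\kappa^2}q(\rho).\qquad\square$$

In particular, the events $\{D_e<0\}$, with supports $e$, form a $C$-sparse family, and

$$\lambda(\mu)\le Cn\,q(\kappa).\tag{8}$$

A union bound would require $\lambda(\mu)$ to be small. To avoid this restriction we use the Lovász local lemma, in the conditional form established in the proof of [1, Lemma 5.1.1].

**Theorem 1** ([6, 1]). *Consider a finite family of events, each determined by a subset of a collection of independent variables. Write $B\sim A$ if $B\neq A$ and their subsets meet. Suppose that numbers $z_A\in[0,1)$ satisfy $\mathbb P(A)\le z_A\prod_{B\sim A}(1-z_B)$ for all $A$. Then with positive probability no event occurs, and for every $A$ and every subfamily $\mathcal G$,*

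$$\mathbb P(A\mid\text{no event of }\mathcal G\text{ occurs})\le z_A.$$

Part (ii) of the next lemma is an inequality of Suen's type [14]. The bound (10) in its proof is known; see [9].

**Lemma 4.** *(i) Let $I$ be a set of pairs and $\mathcal F$ an $\varepsilon$-sparse family, with $\varepsilon\le1$. The probability that no event of $\mathcal F$ occurs and $D_e\ge0$ for all $e\in I$ is at least*

$$\exp\Big(-\sum_{e\in I}q(r_e)-C(\varepsilon+q(\kappa))\lambda(\mu)\Big).$$

*(ii) For each pair $e$, let $A_e\subset\{D_e\le r_e\}$ be an event with support $e$. The probability that no $A_e$ occurs is at most*

$$\exp\Big(-\sum_e\mathbb P(A_e)+Ce^{-\kappa^2/28}\lambda(\mu)\Big).$$

*Proof.* Consider first any family such that $\sum_{A:\,i\in S_A}2^{|S_A|}\mathbb P(A)\le\eta\le1/4$ for every $i$. Set

$$z_A=e^{2\eta|S_A|}\mathbb P(A)\le2^{|S_A|}\mathbb P(A)\le\eta.$$

Since $1-z\ge e^{-z/(1-\eta)}$ on $[0,\eta]$, every $S\subset[n]$ satisfies

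$$\prod_{B:\ S_B\cap S\ne\emptyset}(1-z_B)\ge e^{-2\eta|S|}.$$

Theorem 1 therefore applies, and the chain rule gives

$$\mathbb P(\text{no event occurs})\ge\exp\Big(-\frac1{1-\eta}\sum_Az_A\Big).\tag{9}$$

Let $E$ be any event with support $S$. Split a subfamily $\mathcal G$ into the part $\mathcal G_1$ whose supports meet $S$ and the rest $\mathcal G_0$. Then

$$\mathbb P(E\mid\text{none of }\mathcal G)\le\frac{\mathbb P(E)}{\mathbb P(\text{none of }\mathcal G_1\mid\text{none of }\mathcal G_0)}\le e^{2\eta|S|}\mathbb P(E).\tag{10}$$

(i) Add to $\mathcal F$ the events $\{D_e<0\}$, $e\in I$. By (7) with $V=[n]$, we may take $\eta=Cq(\kappa)$. The added events have $z_A=e^{4\eta}q(r_e)$. By Lemma 3(i), the other $z_A$ sum to at most $2\varepsilon\lambda(\mu)$. Now apply (9).

(ii) By (5) and (6), we may take $\eta=Ce^{-\kappa^2/5}$. Order the pairs. Given $e$, let $F_0$ be the event that no earlier $A_f$ with $f\cap e=\emptyset$ occurs. Let $F_1$ be the event that no earlier $A_f$ with $f$ adjacent to $e$ occurs. Since $A_e$ is independent of $F_0$ and $e^{6\eta}<5$, (10) gives

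$$\mathbb P(A_e\mid F_0\cap F_1)\ge\mathbb P(A_e\cap F_1\mid F_0)\ge\mathbb P(A_e)-5\sum_{f<e,\ f\text{ adjacent to }e}\mathbb P(A_e\cap A_f).$$

By the chain rule, the inequality $1-u\le e^{-u}$ and Lemma 3(i), it remains to show that these intersections form a $Ce^{-\kappa^2/28}$-sparse family.

On $\{D_e\le r_e\}$ we have $|b|\le|a|+\sqrt{r_e}$, so $|a|+|b-\delta|\ge r_e-\sqrt{r_e}$. For $e=\{i,j\}$ and $K$ large, it follows that

$$|\xi_i-\xi_j|^2+|\zeta_i-\zeta_j|^2=2\big(|a|^2+|b-\delta|^2\big)\ge0.9\,r_e^2.$$

Add this inequality for two adjacent pairs $e,f$. The Laplacian of a path on three vertices has largest eigenvalue $3$, so

$$\sum_{k\in e\cup f}\big(|\xi_k|^2+|\zeta_k|^2\big)\ge0.3\,(r_e^2+r_f^2).$$

The left side is a $\chi^2_{6d}$ variable, and $0.15>1/7$. Hence $\mathbb P(A_e\cap A_f)\le Ce^{-(r_e^2+r_f^2)/7}$. Since $2/7=1/4+1/28$ and $\operatorname{diam}(e\cup f)\le r_e+r_f$, Lemma 3(ii) applies. □

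We next control errors involving more than two objects. For a cyclic permutation $\gamma$ of a set $S_\gamma$, put

$$D_\gamma=\sum_{i\in S_\gamma}\langle x_i,y_i-y_{\gamma(i)}\rangle,\qquad s_\gamma^2=\sum_{i\in S_\gamma}r_{i\gamma(i)}^2.$$

For a transposition, $D_\gamma=D_e$. The sum of squares of a permutation exceeds that of the identity by $2\sum_\gamma D_\gamma$, where $\gamma$ runs over its cycles.

Bounding cycles by exponential moments is standard [4, 12], and the exponents $1/12$ and $1/14$ below appear in [4]. An equilateral triangle has the same exponent as a single transposition, so we must also estimate its prefactor.

**Lemma 5.** *Let $\gamma$ range over all cycles of length at least $3$. The events $\{D_\gamma\le0\}$ form a $C\kappa^{1-d}$-sparse family. The events $\{D_\gamma\le\frac13\log(4s_\gamma)\}$ form a $C\kappa^{-8/9}$-sparse family.*

*Proof.* Let $\gamma$ have length $k$, write $s=s_\gamma$, and stack the vectors indexed by $S_\gamma$ in $\mathbb R^{kd}$. Let $\Pi$ be the cyclic shift of the blocks, $B=\mathsf{Id}-\Pi$, and

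$$H=B+B^\top=BB^\top=B^\top B.$$

Then $D_\gamma=\langle x,By\rangle$ and $s^2=\langle\mu,H\mu\rangle$. The eigenvalues of $H$ are $4\sin^2(\pi j/k)$, $0\le j<k$.

For $0<t<1/2$, let $T=(\mathsf{Id}-t^2H)^{-1}$, and let $\mathbb Q$ be the probability measure proportional to $e^{-tD_\gamma}\mathbb P$. Integrating over $y$ gives

$$\mathbb E[e^{-tD_\gamma}\mid x]=\exp\big(-t\langle x,B\mu\rangle+t^2\langle x,Hx\rangle/2\big).$$

Completing the square shows that $x\sim\mathcal N(T(\mathsf{Id}-tB)\mu,\,T)$ under $\mathbb Q$. All these matrices commute, and $(\mathsf{Id}-tB)^\top(\mathsf{Id}-tB)=\mathsf{Id}-tH+t^2H$. Hence

$$\mathbb E e^{-tD_\gamma}=(\det T)^{1/2}\exp\Big(-\frac{t(1-2t)}2\langle\mu,TH\mu\rangle\Big).$$

For any $M\ge0$,

$$\mathbb P(D_\gamma\le M)=e^{tM}\;\mathbb Ee^{-tD_\gamma}\;\mathbb E_{\mathbb Q}\big[e^{t(D_\gamma-M)}\mathbf 1_{D_\gamma\le M}\big].\tag{11}$$

*Case $k\ge4$.* Take $t=1/4$, so that $\mathsf{Id}\preceq T\preceq\frac43\mathsf{Id}$. Then (11) is at most $C^ke^{M/4-s^2/16}$. If $k=4$, the nonzero eigenvalues of $H$ are at least $2$, so $TH\succeq\frac87H$ and $16$ improves to $14$. For both values of $M$ in the statement, the probability is thus at most $Ce^{-s^2/15}$ if $k=4$, and at most $C^ke^{-s^2/17}$ if $k\ge5$.

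*Case $k=3$.* Take $t=1/3$. On the range of $H$ we have $H=3\,\mathsf{Id}$ and $T=\frac32\mathsf{Id}$, so $\mathbb Ee^{-tD_\gamma}=(3/2)^de^{-s^2/12}$.

Under $\mathbb Q$ and given $x$, the variable $D_\gamma$ is Gaussian with standard deviation $|B^\top x|$. Bounding its density, we see that the last factor of (11) is at most $\mathbb E_{\mathbb Q}\min\{1,C/|B^\top x|\}$. Under $\mathbb Q$, the vector $B^\top x$ has bounded covariance, and its mean has squared norm

$$\langle\mu,HT^2(\mathsf{Id}-tH+t^2H)\mu\rangle=\tfrac34s^2.$$

Chebyshev's inequality gives $\mathbb Q(|B^\top x|\le s/2)\le C/s^2$. Therefore

$$\mathbb P(D_\gamma\le M)\le Ce^{M/3}s^{-1}e^{-s^2/12}.$$

*Summation.* Let $V$ be $\rho$-separated and $i\in V$. Apply (6) to the first $k-1$ steps of a cycle, and note that its last step has length at least $\rho$. The sum of $e^{-\beta s_\gamma^2}$ over the $k$-cycles of $V$ through $i$ is then at most $C^ke^{-k\beta\rho^2}$. Cycles of length at least $4$ thus contribute to (7) at most

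$$Ce^{-4\rho^2/15}+\sum_{k\ge5}\big(Ce^{-\rho^2/17}\big)^k\le Ce^{-\rho^2/60}q(\rho).$$

For the first family, triangles contribute at most $C\rho^{-1}e^{-\rho^2/4}\le C\rho^{1-d}q(\rho)$. For the second, $e^{M/3}=(4s)^{1/9}$, and they contribute at most $C\rho^{-8/9}q(\rho)$. □

## 4. Asymptotic optimality of the quadratic cost

We can now compare the costs in (1). For a rotation $O$, write $O\mu=(O\mu_i)_i$, and let $dO$ be the Haar probability on $SO(d)$.

**Proposition 2.** *Let $d\ge2$. There are $K,C$, depending only on $d$, such that for all $n\ge2$, all $\kappa\ge K$ and every $\kappa$-separated $\mu$,*

$$(1-Ce^{-\kappa/2})\,\lambda(\mu)\le L_{\mathsf{LS}}(\mu)\le(1+C\kappa^{1-d})\,\lambda(\mu).\tag{12}$$

*Moreover, every Borel cost $J$ satisfies*

$$\int L_J(O\mu)\,dO\ge(1-Ce^{-\kappa/2})\,\lambda(\mu).\tag{13}$$

*If $J(z)$ depends only on $|z|$, the left side of (13) equals $L_J(\mu)$.*

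*Proof.* Least squares succeeds almost surely on the event that $D_e\ge0$ for all pairs and $D_\gamma>0$ for all longer cycles. The upper bound in (12) follows from Lemma 5 and Lemma 4(i), with $I$ the set of all pairs.

For (13), let $E$ be the set of $(w,a,b)$ such that, in lexicographic order,

$$\big(J(w+b)+J(w-b),\,|b|\big)<\big(J(w+a)+J(w-a),\,|a|\big).$$

For each pair put $A_e=\{(w,a,b)\in E,\ |D_e|\le r_e\}$. On $A_e$, the transposition of $e$ is preferred to the identity, so the algorithm fails. Lemma 4(ii) gives

$$L_J(O\mu)\ge\sum_e\mathbb P_{O\mu}(A_e)-Ce^{-\kappa^2/28}\lambda(\mu).$$

The set $E$ satisfies the hypothesis of Lemma 2, and $O\delta$ is uniform on its sphere. The law of $D_e$ does not depend on $O$. Hence, by (4),

$$\int\mathbb P_{O\mu}(A_e)\,dO\ge q(r_e)-\mathbb P(D_e<-r_e)\ge(1-Ce^{-r_e/2})\,q(r_e).$$

Summing over $e$ proves (13). For a radial cost, $L_J(O\mu)=L_J(\mu)$ because the noise is rotation invariant. Taking $J=|\cdot|^2$ gives the lower bound in (12). □

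Thus no radial cost improves on least squares to first order, even if it is tuned to the configuration. A non-Euclidean norm can be exponentially worse. In the next statement the positions are fixed and the noise level $\sigma$ tends to $0$, so that the configuration in our units is $\mu/\sigma$.

**Proposition 3.** *Fix distinct points $\mu_1,\dots,\mu_n$, and let $\delta$ be a shortest difference between two of them. Let $J=h\circ N$, where $N$ is a norm and $h$ is strictly increasing, and put*

$$\alpha=\frac{N(\delta)}{|\delta|\max_{|\theta|=1}N(\theta)}\le1.$$

*Then, as $\sigma\to0$,*

$$\liminf\sigma^2\log\big(1-e^{-L_J(\mu/\sigma)}\big)\ge-\frac{\alpha^2|\delta|^2}{2(1+\alpha^2)},\qquad \lim\sigma^2\log\big(1-e^{-L_{\mathsf{LS}}(\mu/\sigma)}\big)=-\frac{|\delta|^2}4.$$

*Proof.* The second limit follows from (3) and (12). For the first, consider the pair that realizes $\delta$. The algorithm fails when $(w,a,b)$ lies in the open cone $\{N(b)+2N(w)<N(a)\}$, since both wrong differences then have smaller norm than both correct ones.

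Let $\theta$ maximize $N$ on the unit sphere, and let $t=1/(1+\alpha^2)$. The point $(0,t\alpha|\delta|\theta,t\delta)$ lies in the closure of the cone. Its squared distance to $(0,0,\delta)$ is $\alpha^2|\delta|^2/(1+\alpha^2)$. Now $\sigma(w,a,b)$ has law $\mathcal N((0,0,\delta),\sigma^2\mathsf{Id})$. Integrating its density over small balls inside the cone, arbitrarily near that point, gives the claim. □

**Remark 1.** For $N=\|\cdot\|_p$ with $2<p\le\infty$, we have $\alpha<1$ unless $\delta$ lies on a coordinate axis. For $1\le p<2$, we have $\alpha<1$ unless $\delta$ lies on a main diagonal. For example, the $\infty$-norm in the plane has exponent at most $|\delta|^2/6$ when $\delta$ is diagonal. The advantage of the $\infty$-norm suggested in [11] therefore does not hold in the small-noise limit.

## 5. Correct matching: sharp minimax bounds

The loss of least squares is largest when many pairs have the minimal length. Adjacent pairs of equal length, however, carry information that (1) ignores.

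Suppose that a pair is ambiguous, that is, $|a|\approx|b|$. Typically $b\approx\delta/2$, so the correct matching places the two objects near $m\pm b$, at distance $2|b|$. The wrong matching places them near $m\pm a$, along a uniformly random direction. A third object at distance $r$ from a true position is unlikely to be at the same distance from a false one. This motivates the following test.

Given a pair $e$ with centre $m$ as in (2), say that an index $k\notin e$ *confirms* a vector $z$ if, for at least one choice of sign,

$$\big|\,|x_k-m\pm z|-2|z|\,\big|\le|z|^{1/3}.$$

**Algorithm $\mathsf A^\star$.**

1. Compute the least squares matching $\hat\tau$.
2. For each pair $\{i,j\}$, form $\hat m,\hat a,\hat b$ by (2) from $x_i,x_j,y_{\hat\tau(i)},y_{\hat\tau(j)}$. *Flag* the pair if
$$|\hat b|^2-|\hat a|^2\le\tfrac13\log(1+|\hat a|)$$
and some $k\notin\{i,j\}$ confirms $\hat a$, with centre $\hat m$.
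3. If the flagged pairs are disjoint, exchange the two partners in each of them and return the result. Otherwise return $\hat\tau$.

For fixed $d$ this takes $O(n^3)$ operations. It uses neither $\kappa$ nor $\mu$.

Call a pair $e$ *isolated* if $r_f>r_e+1$ for every adjacent pair $f$. Isolated pairs are pairwise disjoint.

**Proposition 4.** *Let $d\ge2$. There are $K,C$, depending only on $d$, such that for all $n\ge2$, all $\kappa\ge K$ and every $\kappa$-separated $\mu$,*

$$L_{\mathsf A^\star}(\mu)\le\sum_{e\text{ isolated}}q(r_e)+C\kappa^{-1/6}\lambda(\mu).$$

*In particular, $L_{\mathsf A^\star}(\mu)\le(1+C\kappa^{-1/6})L_{\mathsf{LS}}(\mu)$.*

**Lemma 6.** *If $\theta$ is uniform on the unit sphere, $v\in\mathbb R^d$ and $t\ge3$, then*

$$\mathbb P\big(\big|\,|v+t\theta|-2t\,\big|\le t^{1/3}\big)\le Ct^{-1/3}.$$

*Proof.* Put $\eta=t^{-2/3}\le1/2$ and $u=v/t$. The event says that $|u+\theta|^2$ lies in $[(2-\eta)^2,(2+\eta)^2]$, an interval of length $8\eta$. It is empty unless $|u|\ge1/2$. In that case it confines $\langle u/|u|,\theta\rangle$ to an interval of length at most $8\eta$. Since $d\ge2$, this variable has density at most $C(1-s^2)^{-1/2}$ on $(-1,1)$. The probability is therefore at most $C\sqrt\eta$. □

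*Proof of Proposition 4.* Call $e$ *tied* if some adjacent pair $f$ satisfies $|r_f-r_e|\le1$. If $e$ is neither tied nor isolated, some adjacent pair $f$ satisfies $r_f<r_e-1$, and we call $e$ *dominated*. We define five families of events and check that each is $C\kappa^{-1/6}$-sparse. When a pair $e=\{i,j\}$ is fixed, we use the notation (2) and write $r=r_e$.

*(a) Cheap cycles.* These are the events $\{D_\gamma\le\frac13\log(4s_\gamma)\}$ for cycles of length at least $3$. Lemma 5 covers them.

*(b) Large noise.* For each $S$ with $2\le|S|\le4$, take the event that some $|\xi_i|$ or $|\zeta_i|$, $i\in S$, exceeds $\operatorname{diam}S$. Its probability is at most $Ce^{-(\operatorname{diam}S)^2/3}$, so Lemma 3(ii) applies.

*(c) False confirmations.* For each pair $e$ and each $k\notin e$, take

$$G_{e,k}=\big\{D_e\le\tfrac13\log(4r),\ |a|\le3r,\ k\text{ confirms }a\big\},$$

with support $e\cup\{k\}$. If $D_e\le\frac13\log(4r)$ and $|b-\delta/2|<r/4$, then $|b|>r/4$ and $|a|\ge r/5$. The direction of $a$ is uniform and independent of $(|a|,b,m,x_k)$. Hence (4) and Lemma 6 give

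$$\mathbb P(G_{e,k})\le Cr^{1/6}q(r)\big(e^{-cr^2}+r^{-1/3}\big)\le Cr^{-1/6}q(r).$$

Let $R$ be the diameter of the support. If $R\le21r$, this bound is at most $Ce^{-cR^2}$. Suppose that $R>21r$. On $G_{e,k}$,

$$|x_k-m|\le3|a|+|a|^{1/3}\le10r,$$

whereas $|\mu_k-\bar\mu|\ge R-r/2$. The Gaussian vector $x_k-m$, of covariance $\frac54\mathsf{Id}$, is then at distance at least $R/2$ from its mean. Again $\mathbb P(G_{e,k})\le Ce^{-cR^2}$, and Lemma 3(ii) applies.

*(d) Missed confirmations.* For each tied pair $e$, name its indices and choose $k\notin e$ so that $|r_{ik}-r|\le1$. Take

$$M_e=\{D_e<0\}\setminus\big\{-D_e\le\tfrac13\log(1+|b|)\text{ and }k\text{ confirms }b\big\},$$

with support $e\cup\{k\}$. Put $t=r^{1/3}/10$ and $Z=x_k-m-(\mu_k-\bar\mu)$. Since $\mu_i=\bar\mu+\delta/2$,

$$x_k-m-b=\mu_k-\mu_i+Z-(b-\delta/2).$$

If $|Z|<t$ and $|b-\delta/2|<t$, then $|b|\ge r/4$ and

$$\big|\,|x_k-m-b|-2|b|\,\big|\le4t+1\le(r/4)^{1/3},$$

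so $k$ confirms $b$. In that case $M_e$ can only occur if $D_e<-\frac13\log(r/4)$. The centred Gaussian vector $Z$ is independent of $D_e$. By (4),

$$\begin{aligned}\mathbb P(M_e)&\le\mathbb P\big(D_e<-\tfrac13\log(r/4)\big)+\mathbb P\big(D_e<0,\ |b-\delta/2|\ge t\big)+q(r)\,\mathbb P(|Z|\ge t)\\&\le Cr^{-1/6}q(r).\end{aligned}$$

The support has diameter at most $2r+1$, so Lemma 3(ii) applies.

*(e) Dominated pairs.* For each dominated pair $e$, choose an adjacent $f$ with $r_f<r-1$. Take $\{D_e<0\}$, with support $e\cup f$. By (5), its probability $q(r)$ is at most $Ce^{-\kappa/2}q(\operatorname{sep}(e\cup f))$. The support has diameter at most $2r$, so Lemma 3(ii) applies.

Let $\Omega$ be the event that none of the events (a)–(e) occurs and that $D_e\ge0$ for every isolated pair. By Lemma 4(i),

$$-\log\mathbb P(\Omega)\le\sum_{e\text{ isolated}}q(r_e)+C\kappa^{-1/6}\lambda(\mu).$$

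It remains to show that $\mathsf A^\star$ almost surely succeeds on $\Omega$.

Almost surely, every nontrivial cycle of $\hat\tau$ has $D_\gamma<0$. By (a), $\hat\tau$ is then a product of disjoint transpositions. Let $F$ be the set of their pairs. On $\Omega$, no pair of $F$ is isolated or dominated, so all are tied. We check that the flagged pairs are exactly those of $F$.

- Let $e\in F$. Then $(\hat m,\hat a,\hat b)=(m,b,a)$. Since $D_e<0$ and $M_e$ does not occur, $e$ is flagged.

- Let both indices of $e$ be fixed by $\hat\tau$. Then $(\hat m,\hat a,\hat b)=(m,a,b)$, and $|a|\le3r$ by (b). If $e$ were flagged, some $G_{e,k}$ would occur.

- Let $e\notin F$ contain an index moved by $\hat\tau$. Exchanging the partners in $e$ merges two cycles of $\hat\tau$, one of which may be a fixed point, into a cycle $\gamma$ of length $3$ or $4$. Comparing sums of squares,
$$D_\gamma=|\hat b|^2-|\hat a|^2+\sum_{f\in F,\ f\cap e\neq\emptyset}D_f\le|\hat b|^2-|\hat a|^2.$$
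The diameter of $S_\gamma$ is at most half the perimeter of $\gamma$, hence at most $s_\gamma$ by Cauchy–Schwarz. By (b), any two observations of objects in $S_\gamma$ are within $3s_\gamma$ of each other, so $|\hat a|\le3s_\gamma$. If $e$ were flagged, we would have $D_\gamma\le\frac13\log(4s_\gamma)$, which (a) excludes.

Step 3 therefore returns the identity. The last assertion of the proposition follows from (12). □

We now state the main result. With the suprema taken over $\kappa$-separated configurations of $n$ points, put

$$L^*(n,\kappa)=\inf_{\mathsf A}\sup_\mu L_{\mathsf A}(\mu),\qquad L^{\rm asg}(n,\kappa)=\inf_J\sup_\mu L_J(\mu).$$

The first infimum is over all algorithms, and the second over all Borel costs in (1). Both the algorithm and the cost may depend on $n$ and $\kappa$.

**Proposition 5** (Main result). *Fix $d\ge2$.*

*(i) There are $K,C$, depending only on $d$, such that for all $n\ge2$ and $\kappa\ge K$,*

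$$\lfloor n/2\rfloor\,q(\kappa)\le L^*(n,\kappa)\le\sup_\mu L_{\mathsf A^\star}(\mu)\le(1+C\kappa^{-1/6})\,\lfloor n/2\rfloor\,q(\kappa).$$

*Consequently, the minimax probability of failure equals*

$$\big(1+O(\kappa^{-1/6})\big)\big(1-e^{-\lfloor n/2\rfloor q(\kappa)}\big).$$

*(ii) As $\kappa\to\infty$, uniformly in $n\ge2$, both $L^{\rm asg}(n,\kappa)$ and $\sup_\mu L_{\mathsf{LS}}(\mu)$ equal $(1+o(1))\,c_d(n)\,q(\kappa)$.*

*Proof.* (i) The lower bound is Proposition 1. There are at most $\lfloor n/2\rfloor$ isolated pairs, so the upper bound follows from Proposition 4 and (8). The last assertion holds because $u\mapsto1-e^{-u}$ is increasing, concave and zero at $0$.

(ii) The class of $\kappa$-separated configurations is rotation invariant. By Proposition 2, both quantities are $(1+o(1))\sup_\mu\lambda(\mu)$. An extremal packing of balls of diameter $\kappa$ gives $\sup_\mu\lambda(\mu)\ge c_d(n)q(\kappa)$.

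For the converse, fix a $\kappa$-separated $\mu$. Each point has at most $5^d$ others within distance $2\kappa$. By (5) and (6), the pairs longer than $\kappa+1$ contribute to $\lambda(\mu)$ at most

$$n\big(5^dq(\kappa+1)+Ce^{-\kappa^2/2}\big)\le Cne^{-\kappa/2}q(\kappa).$$

This is negligible, since $c_d(n)\ge n-1$. Call the remaining pairs *short*. Each contributes at most $q(\kappa)$, so it suffices to show that there are at most $(1+o(1))c_d(n)$ of them.

Divide all lengths by $\kappa$, and fix $\ell>2d$. A uniformly shifted grid of cubes of side $\ell$ separates a given short pair with probability at most $2d/\ell$. Some such grid therefore keeps a fraction at least $1-2d/\ell$ of the short pairs inside its cubes.

The number $p$ of points in one cube is bounded in terms of $d$ and $\ell$. Once $\kappa$ exceeds a threshold depending only on $d$ and $\ell$, these points span at most $c_d(p)$ short pairs. Otherwise, compactness of the closed cube would produce a $1$-separated set of $p$ points with more than $c_d(p)$ pairs at distance exactly $1$.

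Finally, $c_d$ is superadditive, because packings can be placed far apart. Summing over cubes, the number of short pairs is at most $c_d(n)/(1-2d/\ell)$. Since $\ell$ is arbitrary and the threshold does not depend on $n$, the claim follows. □

**Corollary 1.** *Fix $d\ge2$ and $\alpha\in(0,1)$. Let $\kappa_\alpha(n)$ be the infimum of the $\kappa$ for which the minimax probability of failure is at most $\alpha$. As $n\to\infty$,*

$$\kappa_\alpha(n)^2=4\log n+2(d-2)\log\log n-4\log\Big(2^d\,\Gamma(d/2)\log\frac1{1-\alpha}\Big)+o(1).$$

*Proof.* Let $\kappa^2$ be the right side with $o(1)$ replaced by a fixed real $t$. By (3) and Proposition 5(i), $L^*(n,\kappa)\to e^{-t/4}\log\frac1{1-\alpha}$. Since $L^*(n,\kappa)$ is nonincreasing in $\kappa$, it suffices to take $t$ arbitrarily small and of either sign. □

A strip of equilateral triangles shows that $c_d(n)\ge2n-3$. For every $n\ge3$, the limit of $L^{\rm asg}/L^*$ as $\kappa\to\infty$ is therefore at least $5/2$. In the plane, Harborth's theorem [10, 2] states that $c_2(n)=\lfloor3n-\sqrt{12n-3}\rfloor$. Thus, if $n\to\infty$ and $ne^{-\kappa^2/4}\to0$, the worst-case probability of failure is asymptotic to $\frac32ne^{-\kappa^2/4}$ for the best cost in (1), and to $\frac14ne^{-\kappa^2/4}$ for the best algorithm.

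These are first-order results for fixed dimension and large separation. We have not optimized $K$ or the rate $\kappa^{-1/6}$. Apart from Proposition 1, we make no claim when $\kappa$ stays small or $d$ grows with $n$.

## References

[1] Alon, N., Spencer, J.H.: The probabilistic method, 4th edn. Wiley (2016)

[2] Bezdek, K., Khan, M.A.: Contact numbers for sphere packings. arXiv:1601.00145 (2016)

[3] Budavári, T., Basu, A.: Probabilistic cross-identification in crowded fields as an assignment problem. The Astronomical Journal **152**(4), 86 (2016)

[4] Chen, S., Jiang, S., Ma, Z., Nolan, G.P., Zhu, B.: One-way matching of datasets with low rank signals. arXiv:2204.13858 (2022)

[5] Collier, O., Dalalyan, A.S.: Minimax rates in permutation estimation for feature matching. Journal of Machine Learning Research **17** (2016). arXiv:1310.4661

[6] Erdős, P., Lovász, L.: Problems and results on 3-chromatic hypergraphs and some related questions. In: Infinite and finite sets, pp. 609–627. North-Holland (1975)

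[7] Galstyan, T., Karagulyan, A., Minasyan, A.: Exact permutation recovery under unknown scalar affine transformation. arXiv:2607.08628 (2026)

[8] Galstyan, T., Minasyan, A., Dalalyan, A.: Optimal detection of the feature matching map in presence of noise and outliers. arXiv:2106.07044 (2021)

[9] Haeupler, B., Saha, B., Srinivasan, A.: New constructive aspects of the Lovász local lemma. Journal of the ACM **58**(6) (2011)

[10] Harborth, H.: Lösung zu Problem 664A. Elemente der Mathematik **29**, 14–15 (1974)

[11] Khalife, S.: Notes on algorithm design for probabilistic cross-matching. Preprint

[12] Kunisky, D., Niles-Weed, J.: Strong recovery of geometric planted matchings. arXiv:2107.05567 (2021)

[13] Schwengber, L.R., Oliveira, R.I.: Geometric planted matchings beyond the Gaussian model. arXiv:2403.17469 (2024)

[14] Suen, W.C.S.: A correlation inequality and a Poisson limit theorem for nonoverlapping balanced subgraphs of a random graph. Random Structures & Algorithms **1**(2), 231–242 (1990)
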